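# Settling Time of Second-Order Distributed Optimization When Only Some Agents Have Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Yi, Yao, Yang, George, and Johansson for double-integrator agents converges exponentially even if most agents have no cost and only relay information. We ask how such agents affect its speed. For every connected graph of bounded degree and every set of cost-carrying agents, we determine the settling time up to constant factors, uniformly over a class of nonlinear costs. If all agents have costs, this time has order $\lambda^{-1}$, where $\lambda$ is the algebraic connectivity. With the same gains, every graph has a set of cost-carrying agents for which it is $O(\lambda^{-2/3})$, and this exponent is optimal. On a ring of $n$ agents, the answer is governed by Diophantine approximation. A fixed number $k$ of equally spaced costs gives order $n^2$, whereas $k$ randomly placed costs give order $n^{1+1/k}$, which no placement improves. The upper bounds persist under dynamic event-triggered communication, with a minimum inter-event time independent of the network size.

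## I. INTRODUCTION

In many networks, a few agents hold measurements or targets and the others provide connectivity. The corresponding distributed optimization problem has a strongly convex global objective, although most private costs vanish.

The algorithm of [1] covers this situation. It steers double integrators by exchanging positions only, its gains do not depend on the graph, and it needs restricted strong convexity only of the sum of the costs. First-order relatives are analyzed in [2], [3]. The rate certified in [1] is at most a constant multiple of the algebraic connectivity $\lambda$, and the refined analysis of EXTRA in [4] also has linear dependence on the spectral gap. Accelerated methods take time of order $\lambda^{-1/2}$ [5], or order $n$ for averaging [6], but they are tuned with the gap or with $n$. These bounds do not describe the effect of where the costs are located.

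In this paper, we determine this effect for the algorithm of [1], without retuning it. We first show that the settling time is comparable to the inverse distance to instability of one explicit matrix. We then evaluate this quantity on rings and paths, and find the best guarantee that placement of the costs can give on general graphs. Finally, we extend the upper bounds to the triggering law of [1], with thresholds that no longer depend on $\lambda$. To our knowledge, neither the two-sided characterization nor the laws $n^{1+1/k}$ and $\lambda^{-2/3}$ have appeared before.

The mechanism is that errors travel through relays as waves and are absorbed by agents with costs. The closest earlier work therefore concerns waves. Absorption at the end of a platoon is designed in [8], and boundary damping of a discretized string with added viscosity is studied in [9]. Diophantine conditions are classical for pointwise damping and for networks of strings [10], [11]. Our proofs adapt the resolvent approach of [12], [13] and Haraux's idea of comparing damped and undamped motion [14]. Leader selection on rings [7] is a related placement problem, but for a diffusive model, in which spreading the leaders evenly is beneficial.

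Section II formulates the problem. Sections III and IV contain the main results, Section V gives examples, and Section VI concludes. All proofs are in the Appendix.

**Notations:** We write $\|\cdot\|$ for the Euclidean and induced norms, $z^*$ for the conjugate transpose, and $\mathrm i$ for the imaginary unit. For $K$ positive definite, $\|z\|_K^2=z^*Kz$. An $n\times n$ matrix acts on $\mathbb R^{np}$ through its Kronecker product with $I_p$. The distance from $u\in\mathbb R$ to the nearest integer is $\langle u\rangle$. Unless stated otherwise, $c,C>0$ are constants depending only on the parameters $\alpha,\beta,\gamma,\theta,m,M,\Delta$ introduced below. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

## II. PRELIMINARIES

### A. Algebraic Graph Theory

Throughout, $\mathcal G$ is a connected undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Its nonzero weights satisfy $a_{ij}\ge1$, and its weighted degrees are at most $\Delta$. Its Laplacian $L$ has norm at most $2\Delta$, pseudoinverse $L^\dagger$, square root $B=L^{1/2}$, and smallest positive eigenvalue $\lambda$.

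If $i$ and $l$ are joined by a path with $d$ edges, the Cauchy–Schwarz inequality gives

$$|z_i-z_l|^2\le d\,z^\top Lz. \tag{1}$$

A unit vector orthogonal to $\mathbf 1_n$ has two entries that differ by at least $n^{-1/2}$. Hence $\lambda\ge 1/(n\operatorname{diam}\mathcal G)\ge n^{-2}$.

### B. Problem Formulation

Agent $i$ has position $x_i\in\mathbb R^p$ and a convex, continuously differentiable cost $f_i$. Let $x^\star$ minimize $\sum_if_i$. With stacked variables and $f(x)=\sum_if_i(x_i)$, the algorithm of [1] is

$$\begin{aligned}
\dot x&=y,\\
\dot y&=-\gamma y-\alpha\beta L\hat x-\theta v-\alpha\nabla f(x),\\
\dot v&=\beta L\hat x,\qquad \textstyle\sum_iv_i(0)=0.
\end{aligned} \tag{2}$$

The gains are positive and satisfy $\theta<\alpha\gamma$. Under continuous communication, $\hat x=x$. Otherwise, $\hat x_i$ is the position last broadcast by agent $i$.

**Assumption 1.** There is a set $S\subseteq\mathcal V$ of $k\ge1$ *informed* agents. For $i\notin S$, the cost $f_i$ is affine, for example zero. For $i\in S$, the gradient $\nabla f_i$ is $M$-Lipschitz and, with $m>0$,

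$$(\nabla f_i(z)-\nabla f_i(x^\star))^\top(z-x^\star)\ge m\|z-x^\star\|^2,\quad\forall z\in\mathbb R^p.$$

This assumption is in force throughout. The equilibrium of (2) is $\bar x=\mathbf 1_n\otimes x^\star$, $\bar y=0$, $\bar v=-\alpha\nabla f(\bar x)/\theta$. We measure the error by

$$E^2=\|x-\bar x\|^2+\|y\|^2+(v-\bar v)^\top L^\dagger(v-\bar v),$$

where the weight $L^\dagger$ is the one used in the Lyapunov function of [1]. The *settling time* under continuous communication is

$$T=\inf\{\tau:\ E(t)\le E(0)/2\text{ for all }t\ge\tau\text{ and all solutions}\}.$$

Our problem is to find the order of $T$ as a function of $\mathcal G$ and $S$.

## III. SETTLING TIME OF THE CONTINUOUS-TIME ALGORITHM

Let $P$ be the diagonal projection onto the coordinates in $S$. On $\mathcal H=\mathbb C^n\times\mathbf 1_n^\perp$, define

$$J=\begin{bmatrix}0&-B\\B&0\end{bmatrix},\qquad K=\begin{bmatrix}L+P&0\\0&L\end{bmatrix},\qquad A=J-K.$$

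Since $J$ is skew-symmetric and $K$ is positive definite on $\mathcal H$, the operator $A$ is Hurwitz. Its distance to instability [15] is

$$\varrho=\min\{\|(\mathrm i\omega-A)\zeta\|:\ \omega\in\mathbb R,\ \zeta\in\mathcal H,\ \|\zeta\|=1\}>0. \tag{3}$$

This number depends only on $\mathcal G$ and $S$.

**Theorem 1.** *Under continuous communication, every solution of (2) satisfies*

$$E(t)\le Ce^{-c\varrho t}E(0).$$

*Conversely, some solution with $E(0)>0$ satisfies $E(t)\ge cE(0)$ for $0\le t\le c/\varrho$. Consequently, $T\asymp\varrho^{-1}$.*

*Proof:* See Appendix B. ∎

**Remark 1.** Both bounds hold for every family of costs satisfying Assumption 1. The choice of norm has only a logarithmic effect, because the unweighted Euclidean error lies between $cE/n$ and $CE$. Reducing that error by a factor $\epsilon\le c/n$ takes worst-case time between $c\varrho^{-1}$ and $C\varrho^{-1}\log(1/\epsilon)$.

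On rings and paths, $\varrho$ can be estimated from single eigenvectors. Define

$$\mu=\min\{\varphi^\top(L+P)\varphi:\ \varphi\text{ is a real unit eigenvector of }L\}.$$

**Theorem 2.** *Let $\mathcal G$ be a ring or a path with unit weights and $n\ge5$. Then*

$$\mu^{-1}\lesssim T\lesssim k^2\mu^{-1}. \tag{4}$$

*On the ring, with vertices identified with residues modulo $n$,*

$$\mu=\min\Big\{\frac kn,\ \min_{1\le j<n/2}\Big[4\sin^2\frac{\pi j}n+\frac1n\Big(k-\Big|\sum_{l\in S}e^{4\pi\mathrm ijl/n}\Big|\Big)\Big]\Big\}, \tag{5}$$

*and the following statements hold.*

*(a) Every $S$ satisfies $k^{-1}n^{1+1/k}\lesssim T\lesssim n^2$.*

*(b) If $k$ divides $n$, $2k<n$, and $S$ is equally spaced, then $T\gtrsim n^2/k^2$.*

*(c) Let $S$ be a uniformly random $k$-subset and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon^{k/2}$,*

$$T\lesssim\epsilon^{-1}k^2n^{1+1/k}.$$

*(d) Fix $k\ge2$ and let $S=\{\lfloor2^{r/k}n\rfloor\bmod n:\ 0\le r<k\}$. For all sufficiently large $n$, $T\asymp n^{1+1/k}$, with constants that also depend on $k$.*

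*Proof:* See Appendix C. ∎

**Remark 2.** For fixed $k$, equal spacing has the worst possible order, because a long standing wave has a node at every informed agent. With irregular spacing, only shorter waves can nearly vanish on $S$, and the proportional coupling damps those faster. The exponent $1+1/k$ balances these two effects.

The next result shows that fewer costs can give faster convergence on every poorly connected graph.

**Theorem 3.** *The following statements hold.*

*(a) If $S=\mathcal V$, then $T\asymp\lambda^{-1}$.*

*(b) For every $S$, $T\gtrsim\lambda^{-1/2}$.*

*(c) For each integer $1\le R\le n$, the graph can be partitioned into connected clusters with sizes between $R$ and $(\Delta+1)R$. If every cluster of such a partition contains between $1$ and $k_0$ informed agents, then*

$$T\lesssim R^2+\frac{k_0}{R\lambda}.$$

*In particular, every graph has a set $S$ with $T\lesssim\lambda^{-2/3}$.*

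*(d) There are trees of maximum degree at most four, with $\lambda\to0$, on which $T\gtrsim\lambda^{-2/3}$ for every $S$.*

*Proof:* See Appendix D. ∎

## IV. EVENT-TRIGGERED COMMUNICATION

We now show that the gain in speed does not require continuous communication. All agents broadcast at time zero. Put

$$e_i=\hat x_i-x_i,\qquad \hat q_i=\tfrac12\sum_la_{il}\|\hat x_l-\hat x_i\|^2.$$

We use the dynamic law of [1] with an optional waiting time $h\ge0$, a device also used in [16]. Let $\iota_i(t)=0$ if less than $h$ time units have passed since the last broadcast of agent $i$, and let $\iota_i(t)=1$ otherwise. The broadcast times $t^i_j$ are determined by

$$\begin{aligned}
s_i&=\iota_i\|e_i\|^2-\sigma\hat q_i,\\
t^i_{j+1}&=\inf\{t>t^i_j:\ \kappa s_i(t)\ge\chi_i(t)\},\\
\dot\chi_i&=-\delta s_i-\phi\chi_i,\qquad\chi_i(0)>0,
\end{aligned} \tag{6}$$

where $\kappa,\phi>0$, $\delta\in[0,1]$, and $k_d:=\phi-(1-\delta)/\kappa>0$.

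**Theorem 4.** *There are $\bar\sigma,\bar h>0$, depending only on the gains and on $m,M,\Delta$, with the following property. For $0\le\sigma\le\bar\sigma$ and $0\le h\le\bar h$, the system (2), (6) has no Zeno behavior, its inter-event times are at least $h$, and*

$$E(t)^2\le Ce^{-c\varrho t}\Big(E(0)^2+\sum_i\chi_i(0)\Big).$$

*Here $c$ and $C$ may also depend on $k_d$.*

*Proof:* See Appendix E. ∎

**Remark 3.** Choosing $\sigma$ and $h$ requires no knowledge of $n$, $\lambda$, or $S$. With $h=\bar h$, each agent makes $O(\varrho^{-1}\log(2/\epsilon))$ broadcasts before the bound has decreased by a factor $\epsilon\in(0,1)$. The upper bounds in Theorems 2 and 3 therefore also control the amount of communication.

## V. EXAMPLES

The table lists consequences of the theorems. The gains are the same in every row, and $k$ is fixed where it appears.

| Graph | Informed agents | Order of $T$ |
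|---|---|---|
| Path or ring | All | $n^2$ |
| Path, $n$ odd | The middle agent | $n^2$ |
| Path | One end agent | $n$ |
| Ring | $k$ equally spaced | $n^2$ |
| Ring | Two at distance $\lfloor(\sqrt2-1)n\rfloor$ | $n^{3/2}$ |
| Ring | $k$ random | $n^{1+1/k}$, in probability |
| Ring | $\lceil\log_2n\rceil$ random | Between $n$ and $n\log^2n$, with probability at least $1-1/n$ |

For the path, the nonconstant unit eigenvectors are $\varphi_l=\sqrt{2/n}\cos(\pi j(l-\frac12)/n)$, with eigenvalues $4\sin^2(\pi j/2n)$, $1\le j<n$. The first of them vanishes at the middle agent, which gives $\mu\asymp n^{-2}$.

For $S=\{1\}$, each of them satisfies

$$\varphi^\top(L+P)\varphi=4\sin^2\frac{\pi j}{2n}+\frac2n\cos^2\frac{\pi j}{2n}\ge\frac2n,$$

so $\mu=1/n$. The untuned algorithm then settles in time proportional to the diameter, which is the network scaling of the tuned methods [5], [6]. The last row follows from Theorem 3(b) and Theorem 2(c) with $\epsilon=1/4$.

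## VI. CONCLUSION

We characterized the settling time of the algorithm of [1] when only some agents have costs. Their location can change it from quadratic to linear in the network size. The best order is $n^{1+1/k}$ for $k$ costs on a ring, and the best guarantee on general graphs is $\lambda^{-2/3}$. Our lower bounds concern settling times rather than the asymptotic decay exponents of individual solutions. The sharp dependence on $k$ when $k$ grows with $n$ remains open.

## APPENDIX

### A. Useful Lemmas

For $\zeta=(\zeta_1,\zeta_2)\in\mathcal H$, we have $\|\zeta\|_K^2=\|B\zeta_1\|^2+\|P\zeta_1\|^2+\|B\zeta_2\|^2$. By duality,

$$\|(Bu_1+Pu_2,\,Bu_3)\|_{K^{-1}}^2\le\|u_1\|^2+\|u_2\|^2+\|u_3\|^2. \tag{7}$$

We also have

$$\operatorname{Re}\zeta^*(\mathrm i\omega-A)\zeta=\operatorname{Re}\zeta^*(\mathrm i\omega-A)^*\zeta=\|\zeta\|_K^2. \tag{8}$$

In particular, every minimizer in (3) satisfies $\|\zeta\|_K^2\le\varrho$.

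**Lemma 1.** *(a) If $(\mathrm i\omega-J)\zeta=r+F$ in $\mathcal H$, then*

$$\|\zeta\|\le\varrho^{-1}\|r\|+\varrho^{-1/2}(\|F\|_{K^{-1}}+\|\zeta\|_K).$$

*(b) If $\dot\zeta=A\zeta+F$ on $[0,\infty)$, then*

$$\int_0^\infty\|\zeta\|^2dt\le\frac4\varrho\Big(\|\zeta(0)\|^2+\int_0^\infty\|F\|_{K^{-1}}^2dt\Big).$$

*Proof:* Let $\mathcal R=(\mathrm i\omega-A)^{-1}$, so that $\|\mathcal R\|\le\varrho^{-1}$. Applying (8) to $\mathcal R^*u$ gives $\|\mathcal R^*u\|_K^2\le\|u\|^2/\varrho$. Hence $\|\mathcal RK^{1/2}\|\le\varrho^{-1/2}$. Part (a) follows from $\zeta=\mathcal R(r+F+K\zeta)$.

For (b), put $\zeta^0(t)=e^{(A-\varrho)t}\zeta(0)$, whose norm is at most $e^{-\varrho t}\|\zeta(0)\|$. The difference $\eta=\zeta-\zeta^0$ solves $\dot\eta=A\eta+\varrho\zeta^0+F$ with $\eta(0)=0$. Since $A$ is Hurwitz, Plancherel's theorem gives

$$\|\zeta\|_{L^2}\le2\|\zeta^0\|_{L^2}+\varrho^{-1/2}\|K^{-1/2}F\|_{L^2}.$$

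Squaring proves the claim. ∎

Let $\lambda_S>0$ be the smallest eigenvalue of $L+P$. Let $\Lambda\ge0$ be the least constant such that

$$\min_{b\in\mathbb R}\|P(z-b\mathbf 1_n)\|^2\le\Lambda\,z^\top Lz,\quad\forall z\in\mathbb R^n.$$

This inequality extends to complex $z$ and $b$. If $k=1$, then $\Lambda=0$.

**Lemma 2.** *We have $\varrho\le\mu\le k/n$, $\Lambda\varrho\le4$, and*

$$\varrho\ge\tfrac1{16}\min\{\lambda_S,(1+\Lambda)^{-1}\}. \tag{9}$$

*Proof:* Let $L\varphi=\nu^2\varphi$ with $\|\varphi\|=1$ and $\nu\ge0$. Take $\zeta=(\varphi,-\mathrm i\varphi)/\sqrt2$ if $\nu>0$, and $\zeta=(\varphi,0)$ if $\nu=0$. Then $J\zeta=\mathrm i\nu\zeta$, and Lemma 1(a) gives $\varrho\le\|\zeta\|_K^2\le\varphi^\top(L+P)\varphi$. The constant eigenvector gives $\mu\le k/n$.

Next, let $k\ge2$, and minimize $z^\top Lz$ subject to $\|Pz\|=1$ and $\mathbf 1_n^\top Pz=0$. The minimum is $\Lambda^{-1}$. Summing the coordinates of the Lagrange condition shows that the second multiplier vanishes, so $Lz=\Lambda^{-1}Pz$. Rescale $z$ so that $\zeta=(0,Bz)$ is a unit vector. Then $\|Pz\|^2=\Lambda$, $\|\zeta\|_K^2=\Lambda^{-1}$, and $\|J\zeta\|_{K^{-1}}^2\le\Lambda^{-1}$ by (7). Lemma 1(a) with $\omega=0$ and $r=0$ gives $\Lambda\varrho\le4$.

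Finally, suppose that (9) fails. A minimizer in (3) satisfies

$$(\mathrm i\omega+L+P)\zeta_1+B\zeta_2=r_1,\qquad(\mathrm i\omega+L)\zeta_2-B\zeta_1=r_2,$$

with $\|(r_1,r_2)\|=\varrho$. By (8), $\|\zeta_1\|^2\le\varrho/\lambda_S<1/16$. Multiply the two equations by $\zeta_1^*$ and $\zeta_2^*$, respectively, and subtract the imaginary parts. This gives $|\omega|(\|\zeta_2\|^2-\|\zeta_1\|^2)\le\varrho$, and so $|\omega|\le2\varrho$.

Choose $z$ with $Bz=\zeta_2$ and $\|Pz\|^2\le\Lambda$. Then $z^*(L+P)z\le1+\Lambda$ and $\|z\|^2\le(1+\Lambda)/\lambda_S$. Multiplying the first equation by $z^*$ yields

$$\|\zeta_2\|^2\le2\varrho\sqrt{(1+\Lambda)/\lambda_S}+\sqrt{(1+\Lambda)\varrho}<\tfrac18+\tfrac14.$$

This contradicts $\|\zeta\|=1$. ∎

**Lemma 3.** *There is an absolute constant $s_0>0$ with the following property. On a ring or path with unit weights, the entries of*

$$G_s=(s+L)\big((s+L)^2+L\big)^{-1}$$

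*are bounded by an absolute constant whenever $\operatorname{Re}s=1/n$ and $|s|\le s_0$.*

*Proof:* By the inverse function theorem, we can write $s=\xi+\xi^2$ and $\xi=2\sinh(u/2)$ with $|\xi|,|u|=O(|s|)$. Since $(s+L)^2+L=(L+\xi^2)(L+(1+\xi)^2)$,

$$(1+2\xi)G_s=\xi(L+\xi^2)^{-1}+(1+\xi)(L+(1+\xi)^2)^{-1}.$$

The second term has bounded norm when $s_0$ is small. On the ring, substitution into the three-term recurrence, using $2+\xi^2=2\cosh u$, verifies that

$$[\xi(L+\xi^2)^{-1}]_{il}=\frac{e^{-u|i-l|}+e^{-u(n-|i-l|)}}{2\cosh(u/2)(1-e^{-un})}.$$

We have $1/n\le\operatorname{Re}\xi\,(1+\operatorname{Re}\xi)$ and $\operatorname{Re}\xi=2\sinh(\operatorname{Re}u/2)\cos(\operatorname{Im}u/2)$. For small $s_0$, these imply $\operatorname{Re}u\ge1/(4n)$, so the entries are bounded.

Vectors on the path correspond to vectors on the ring of length $2n$ that are invariant under $l\mapsto2n+1-l$. Each entry for the path is thus a sum of two entries for that ring, and the same estimate applies. ∎

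### B. Proof of Theorem 1

There are three steps. The first two allow an error $e=\hat x-x$, for use in Appendix E.

**(i) Dissipation.** Put $\tilde x=x-\bar x$ and $g=\nabla f(x)-\nabla f(\bar x)$. Assumption 1 gives $g=Pg$, $\|g\|\le M\|P\tilde x\|$, and $\tilde x^\top g\ge m\|P\tilde x\|^2$. Since $\sum_i(v_i-\bar v_i)=0$ at all times, we can write $v-\bar v=\beta Bw$ with $w$ in the range of $B$. Then

$$\dot y=-\gamma y-\alpha\beta L(\tilde x+e)-\theta\beta Bw-\alpha g,\qquad\dot w=B(\tilde x+e), \tag{10}$$

and $E^2=\|\tilde x\|^2+\|y\|^2+\beta^2\|w\|^2$.

Let $q$ be the midpoint of $(1/\gamma,\alpha/\theta)$. Let $W=f(x)-f(\bar x)-\nabla f(\bar x)^\top\tilde x$, so that $0\le W\le M\|\tilde x\|^2/2$. We start from a rescaling of the first Lyapunov function of [1]:

$$\begin{aligned}V_0={}&\frac\gamma2\|\tilde x\|^2+\tilde x^\top y+\frac q2\|y\|^2+q\alpha W\\&+\frac{\theta\beta}2\|w\|^2+q\theta\beta w^\top B\tilde x+\frac{q\alpha\beta}2\|B\tilde x\|^2.\end{aligned}$$

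The choice of $q$ gives $V_0\asymp E^2$. When $e=0$, differentiation yields

$$\begin{aligned}
\dot V_0&=-(q\gamma-1)\|y\|^2-\beta(\alpha-q\theta)\|B\tilde x\|^2-\alpha\tilde x^\top g,\\
\tfrac d{dt}(y^\top Bw)&=-\theta\beta\|Bw\|^2-(\gamma y+\alpha\beta L\tilde x+\alpha g)^\top Bw+y^\top L\tilde x.
\end{aligned}$$

Set $V=V_0+\varepsilon y^\top Bw$ and

$$D=\|y\|^2+\|B\tilde x\|^2+\|P\tilde x\|^2+\|Bw\|^2.$$

For a small constant $\varepsilon>0$, Young's inequality gives $V\asymp E^2$ and, when $e=0$, $\dot V\le-cD$. A nonzero $e$ adds to $\dot V$ the terms

$$-\alpha\beta(\tilde x+qy+\varepsilon Bw)^\top Le+(\theta\beta w+q\theta\beta B\tilde x+\varepsilon By)^\top Be,$$

which are at most $C\sqrt D\|e\|$. Thus there are constants $c_1,C_1>0$ with

$$\dot V\le-c_1D+C_1\|e\|^2. \tag{11}$$

**(ii) Exponential decay.** Let $c_0=\sqrt{\theta\beta/\gamma}$ and $\zeta=(\tilde x+y/\gamma,\,c_0w)$. Then $E^2\asymp\|\zeta\|^2+\|y\|^2$ and $\|\zeta\|_K^2\lesssim D$. By (10),

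$$\dot\zeta=c_0J\zeta+\Big(-\frac{\alpha\beta}\gamma L(\tilde x+e)-\frac\alpha\gamma g,\ \ c_0B\big(e-y/\gamma\big)\Big).$$

Adding and subtracting $c_0K\zeta$ and using (7), we obtain

$$\dot\zeta=c_0(A\zeta+F),\qquad\|F\|_{K^{-1}}^2\lesssim D+\|e\|^2. \tag{12}$$

Suppose that a locally absolutely continuous function $U$ and a function $X\ge0$ satisfy

$$U\asymp E^2+X,\qquad\dot U\le-c(D+\|e\|^2+X). \tag{13}$$

Then $\int_t^\infty(D+\|e\|^2+X)\lesssim U(t)$. Apply Lemma 1(b) to (12), starting at time $t$ and rescaling time by $c_0$. Since $\varrho\le1$, this gives

$$\int_t^\infty U\le C_2\varrho^{-1}U(t)$$

for a constant $C_2$. As $U$ is nonincreasing, $U(t+2C_2/\varrho)\le U(t)/2$. Therefore

$$U(t)\le2e^{-c\varrho t}U(0). \tag{14}$$

Under continuous communication, (13) holds with $U=V$ and $X=0$. This proves the upper bound.

**(iii) A slow solution.** Let $e=0$. A square matrix and its adjoint have the same singular values. Hence there are $\omega\in\mathbb R$ and a unit vector $\psi\in\mathcal H$ with $\|(\mathrm i\omega-A)^*\psi\|=\varrho$. By (8), $\|\psi\|_K^2\le\varrho$. If $p>1$, replace $\psi$ by its Kronecker product with a unit vector of $\mathbb R^p$.

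Choose $y(0)=0$, and let $\zeta(0)$ be the longer of $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$. Then $E(0)\asymp1$, and $z=\psi^*\zeta$ satisfies $|z(0)|\ge1/2$. By (12),

$$|\dot z-\mathrm ic_0\omega z|\lesssim\varrho\|\zeta\|+\sqrt{\varrho D}.$$

By (11), $\sup_t\|\zeta\|\lesssim1$ and $\int_0^\infty D\lesssim1$. It follows that

$$|z(t)|\ge\tfrac12-C(\varrho t+\sqrt{\varrho t}).$$

Thus $E(t)\ge c_2E(0)$ for $t\le c_2/\varrho$, with a constant $c_2>0$.

Fix an integer $j\ge1$ with $2^{-j}<c_2$. For every $\tau>T$, time invariance gives $E(j\tau)\le2^{-j}E(0)$. Hence $j\tau>c_2/\varrho$, and $T\gtrsim\varrho^{-1}$. ∎

### C. Proof of Theorem 2

We first compare $\varrho$ with $\mu$, then compute $\mu$, and finally treat the placements.

**(i) Proof of (4).** By Theorem 1 and Lemma 2, it suffices to show that $\mu\lesssim k^2\varrho$. We may assume that $n$ exceeds an absolute constant, since only finitely many pairs $(\mathcal G,S)$ are excluded. We may also assume that $\varrho\le c_3/(nk)$ for a small absolute constant $c_3$, since otherwise $\mu\le k/n\lesssim k^2\varrho$.

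Take a minimizer $(\omega,\zeta)$ in (3), and let $r=(\mathrm i\omega-A)\zeta$. Put $\hat P=\operatorname{diag}(P,0)$, so that $K=-J^2+\hat P$. From $\|\zeta\|_K^2\le\varrho$ and $\|K\|\le5$, we get

$$\|\hat P\zeta\|\le\sqrt\varrho,\qquad|\omega|\le\|r\|+\|J\zeta\|+\|K\zeta\|\le5\sqrt\varrho.$$

Define $Z=\mathrm i\omega-J-J^2$ and $Z_+=Z+1/n$. The upper left block of $Z_+^{-1}$ is $G_s$ with $s=\mathrm i\omega+1/n$. By Lemma 3, $\|\hat PZ_+^{-1}\hat P\|\lesssim k$. Moreover, $\operatorname{Re}u^*Z_+u\ge\|u\|^2/n$ for all $u$. Applying this to $u=Z_+^{-1}\hat Pu'$, and arguing in the same way for the adjoint, gives

$$\|Z_+^{-1}\hat P\|+\|\hat PZ_+^{-1}\|\lesssim\sqrt{nk}.$$

Let $\eta=\zeta+Z_+^{-1}\hat P\zeta$. Since $Z\zeta=r-\hat P\zeta$, we have $Z\eta=r-n^{-1}Z_+^{-1}\hat P\zeta$. Consequently,

$$\|\eta-\zeta\|\lesssim\sqrt{nk\varrho},\qquad\|\hat P\eta\|\lesssim k\sqrt\varrho,\qquad\|Z\eta\|\lesssim\sqrt{k\varrho/n}.$$

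The eigenvalues of $J$ are $\mathrm i\nu$, where $\nu=\pm2\sin(\pi j/n)$ on the ring and $\nu=\pm2\sin(\pi j/2n)$ on the path. Let $\nu_0$ be a frequency closest to $\omega$. Since zero is a frequency, $|\nu_0|\le2|\omega|\le1$. A frequency in $[-1,1]$ is at distance at least $1/n$ from every other frequency. Hence $|\omega-\nu|\ge1/(2n)$ for $\nu\ne\nu_0$.

Write $\eta=\eta^0+\eta^\perp$, where $\eta^0$ is the orthogonal projection of $\eta$ onto the eigenspace of $\mathrm i\nu_0$. On the eigenspace of $\mathrm i\nu$, the operator $Z$ is multiplication by $\mathrm i(\omega-\nu)+\nu^2$. Therefore

$$\|\eta^\perp\|\le2n\|Z\eta\|\lesssim\sqrt{nk\varrho},\qquad\|Z_+\eta^\perp\|\le3\|Z\eta\|,$$

and $\|\hat P\eta^\perp\|\le\|\hat PZ_+^{-1}\|\,\|Z_+\eta^\perp\|\lesssim k\sqrt\varrho$. For small $c_3$, we conclude that $\|\eta^0\|\ge1/2$ and $\|\hat P\eta^0\|\lesssim k\sqrt\varrho$.

Write $\eta^0=(\varphi,\varphi')$. The equation $J\eta^0=\mathrm i\nu_0\eta^0$ gives $L\varphi=\nu_0^2\varphi$. It also gives $\|\varphi'\|=\|\varphi\|$ if $\nu_0\ne0$, and $\varphi'=0$ if $\nu_0=0$. Thus $\|\varphi\|^2\ge1/8$. Applying the definition of $\mu$ to the real and imaginary parts of $\varphi$, we obtain

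$$\mu\le\nu_0^2+8\|P\varphi\|^2\lesssim k^2\varrho.$$

**(ii) Eigenvectors of the ring.** The constant eigenvector contributes $k/n$ to the minimum defining $\mu$. The alternating eigenvector, when present, contributes more. The remaining real unit eigenvectors are

$$\varphi_l=\sqrt{2/n}\,\sin(2\pi jl/n+\vartheta),\qquad1\le j<n/2,\quad\vartheta\in\mathbb R,$$

with eigenvalues $4\sin^2(\pi j/n)$. Using $2\sin^2u=1-\cos2u$ and minimizing over $\vartheta$ proves (5).

Let $\mu_j$ be the expression in square brackets in (5). Fix $l_0\in S$, and put $\tau_j=\max_{l\in S}\langle2j(l-l_0)/n\rangle$. Since $2\langle u\rangle\le|\sin\pi u|\le\pi\langle u\rangle$,

$$\frac{16j^2}{n^2}+\frac{2\tau_j^2}n\le\mu_j\le\frac{4\pi^2j^2}{n^2}+\frac{2\pi^2k\tau_j^2}n. \tag{15}$$

For the upper bound, choose $\vartheta$ so that $\varphi_{l_0}=0$. For the lower bound, the triangle inequality shows that for every $\vartheta$ some $l\in S$ has $\langle2jl/n+\vartheta/\pi\rangle\ge\tau_j/2$.

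**(iii) Placements.** We use two classical results [17].

- *Dirichlet.* For real $\xi_1,\dots,\xi_{k-1}$ and an integer $N\ge1$, some integer $1\le j\le N^{k-1}$ satisfies $\langle j\xi_r\rangle\le1/N$ for all $r$.
- *Perron.* If $1,\xi_1,\dots,\xi_{k-1}$ is a basis of a real number field of degree $k\ge2$, then there is $b_k>0$ such that $\max_r\langle j\xi_r\rangle\ge b_kj^{-1/(k-1)}$ for all integers $j\ge1$.

(a) Take $N=\lfloor n^{1/(2k)}\rfloor\ge n^{1/(2k)}/2$. Dirichlet's theorem gives $j\le n^{(k-1)/(2k)}<n/2$ with $\tau_j\le1/N$. By (15), $\mu\lesssim kn^{-1-1/k}$.

For the upper bound on $T$, (1) gives $\|z\|^2\le2n\|Pz\|^2+2n^2z^\top Lz$. Hence (8) yields $\varrho\ge\min\{\lambda_S,\lambda\}\ge1/(2n^2)$.

(b) Equal spacing gives $\tau_k=0$, so $\mu\le4\pi^2k^2/n^2$.

(c) Generate $S$ by choosing $l_0$ uniformly and then choosing $k-1$ further vertices without replacement. Let $\tau=\frac14\sqrt\epsilon\,n^{-1/(2k)}$. If $\mu<\tau^2/n$, then (15) gives an index $1\le j\le\tau\sqrt n/4$ with $\tau_j\le\tau$.

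Fix $j$ in this range. The residues $d$ with $\langle2jd/n\rangle\le\tau$ lie in $2j$ arcs of length $n\tau/j$. Their number is at most $2n\tau+2j\le4\tau(n-1)$. Thus $\mathbb P(\tau_j\le\tau)\le(4\tau)^{k-1}$, and a union bound gives

$$\mathbb P(\mu<\tau^2/n)\le\sqrt n\,(4\tau)^k=\epsilon^{k/2}.$$

Now apply (4).

(d) For large $n$, the $k$ positions are distinct. Take $l_0=0$ and apply Perron's theorem to $\xi_r=2^{r/k}$. For $j\le n^{(k-1)/(2k)}$, allowing for rounding gives

$$\tau_j\ge b_k(2j)^{-1/(k-1)}-\frac{2j}n\ge\Big(\frac{b_k}2-\frac2{\sqrt n}\Big)n^{-1/(2k)}.$$

For larger $j$, we have $j^2/n^2\ge n^{-1-1/k}$. By (15), $\mu$ is therefore at least a constant depending on $k$ times $n^{-1-1/k}$. Together with (4) and (a), this proves the claim. ∎

### D. Proof of Theorem 3

By Theorem 1, it suffices to estimate $\varrho$.

(a) Here $\lambda_S=1$ and $\Lambda=1/\lambda$. Since $\lambda\le2\Delta$, Lemma 2 gives $\varrho\asymp\lambda$.

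(b) Take a unit eigenvector for $\lambda$ and subtract a constant vector to obtain $z$ with $\|Pz\|^2\le\Lambda\lambda$. Then $\|z\|\ge1$ and $\|Bz\|^2=\lambda$. Apply Lemma 1(a) with $\zeta=(z,0)$, $\omega=0$, and $F=0$. Since $1+\Lambda\le5/\varrho$ by Lemma 2,

$$1\le\frac{\sqrt\lambda}\varrho+\sqrt{\frac{(1+\Lambda)\lambda}\varrho}\le\frac{4\sqrt\lambda}\varrho.$$

(c) Root a spanning tree. While at least $R$ vertices remain, choose a deepest vertex whose remaining subtree has at least $R$ vertices, and remove that subtree as a cluster. Its size is at most $1+\Delta(R-1)\le\Delta R$. The final remainder, if nonempty, is connected and has fewer than $R$ vertices. Joining it to an adjacent cluster gives the required partition.

For a cluster $\mathcal C$, let $Q_{\mathcal C}(z)$ be the part of $z^\top Lz$ coming from edges inside $\mathcal C$. Applying (1) within the cluster gives

$$z_i^2\le2z_l^2+2|\mathcal C|Q_{\mathcal C}(z),\qquad i,l\in\mathcal C. \tag{16}$$

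First take $l$ informed, and sum (16) over $i$ and over all clusters. This gives $\lambda_S^{-1}\lesssim R^2$.

Next, average (16) over $l\in\mathcal C$, and sum over the informed $i$ and over all clusters. For $z\perp\mathbf 1_n$, we get

$$\|Pz\|^2\le\frac{2k_0}R\|z\|^2+2(\Delta+1)^2R^2z^\top Lz\lesssim\Big(\frac{k_0}{R\lambda}+R^2\Big)z^\top Lz.$$

Hence $\Lambda\lesssim k_0/(R\lambda)+R^2$, and (9) proves the bound. For the last assertion, take $k_0=1$ and $R=\lceil\lambda^{-1/3}\rceil$, which is at most $n$.

(d) Start with a path of $\ell\ge2$ vertices, and attach two pendant paths of $\ell$ vertices to each of them. All weights equal one. This tree has at most $3\ell^2$ vertices and diameter at most $3\ell$, so $\lambda\ge1/(9\ell^3)$.

For any one pair of pendant paths, put the values $\pm\sin(\pi j/(2\ell+1))$ at their $j$th vertices, with opposite signs on the two paths, and put zero elsewhere. This is an eigenvector of $L$ with eigenvalue

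$$2-2\cos\frac\pi{2\ell+1}\le\frac3{\ell^2}.$$

In particular, $\lambda\to0$ as $\ell\to\infty$. If some pair contains no informed agent, then $\varrho\le\mu\le3/\ell^2$.

Otherwise, let $z$ equal $j$ on the $j$th vertex of the original path and on both of its pendant paths. Then $z^\top Lz=\ell-1$, and $z$ takes every value $1,\dots,\ell$ on $S$. Therefore

$$\Lambda\ge\frac{(\ell^3-\ell)/12}{\ell-1}\ge\frac{\ell^2}{12}.$$

In both cases, Lemma 2 gives $\varrho\le48/\ell^2\lesssim\lambda^{2/3}$. ∎

### E. Proof of Theorem 4

We construct a function satisfying (13) and then exclude Zeno behavior.

**(i) Dissipation.** We work up to the first accumulation of events, if there is one. Between events, $s_i\le\chi_i/\kappa$. As in [1], this implies

$$\chi_i(t)\ge\chi_i(0)e^{-(\phi+\delta/\kappa)t}>0,\qquad\dot\chi_i\le-s_i-k_d\chi_i. \tag{17}$$

Set $y(t)=0$ for $t<0$, and define

$$I(t)=\bar h\int_{t-\bar h}^t\|y(u)\|^2du,\qquad Y(t)=2\bar h\int_{t-\bar h}^t(u-t+\bar h)\|y(u)\|^2du.$$

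For $\bar h\le1/2$, we have $Y\le I$ and $\dot Y=2\bar h^2\|y\|^2-2I$. The Cauchy–Schwarz inequality gives $\sum_i(1-\iota_i)\|e_i\|^2\le I$. Also,

$$\sum_i\hat q_i=\hat x^\top L\hat x\le2\|B\tilde x\|^2+4\Delta\|e\|^2.$$

Let $X=Y+\sum_i\chi_i$ and $\bar\sigma\le1/(8\Delta)$. These estimates and (17) give

$$\dot X\le2(\bar h^2+\bar\sigma)D-\tfrac12\|e\|^2-\min\{1,k_d\}X.$$

Decrease $\bar h$ and $\bar\sigma$ until $8C_1(\bar h^2+\bar\sigma)\le c_1/2$. By (11), the function $U=V+4C_1X$ then satisfies (13), with a constant that also depends on $k_d$.

**(ii) Inter-event times and convergence.** Since $\chi_i>0$, no event of agent $i$ occurs while $\iota_i=0$. Its inter-event times are therefore at least $h$.

Even if $h=0$, an event requires a displacement $\|e_i\|\ge\sqrt{\chi_i/\kappa}$ since the previous broadcast. By (17), this threshold is bounded away from zero on bounded time intervals. The speeds are bounded because $U$ is nonincreasing. Hence events cannot accumulate in finite time.

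The solution thus exists for all $t\ge0$, and (14) applies. Since $Y(0)=0$, we have $U(0)\asymp E(0)^2+\sum_i\chi_i(0)$, which gives the stated bound. ∎
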